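# Dual-quaternion learning control with true-pose guarantees under an unknown invertible sensor distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) controllers in dual quaternions come with ultimate bounds on the pose error that is fed back. If the sensor is distorted, this is not the error of the vehicle. We bound the true pose error when both the velocity disturbance and the sensor map are unknown. The sensor map may be any diffeomorphism with bounded Jacobian and inverse Jacobian. The data are one known pose and noisy samples of the measured velocity; the pose reading itself carries no random noise. For an ideal sensor, our analysis replaces the existing ultimate bound, which never falls below one, by a sharp bound that vanishes with the model error.

For Hölder plants of order $s\ge1$, references in a compact set of dimension $m$, and gains $\alpha$ above a fixed threshold, a local polynomial version of the controller learns from $N$ actively chosen samples to track with true ultimate error $O(\epsilon_N+\alpha^{-1}(\log N/N)^{s/(2s+m)})$, with any prescribed probability. Here $\epsilon_N=N^{-1/2}$ for $m<2$ and $\epsilon_N=(\log N/N)^{(s+1)/(2s+m)}$ for $m>2$. For Gaussian noise and bounded probing commands, this order is minimax optimal among static feedback laws computed from the samples. At $m=2$ a factor $\log N$ separates our bounds.

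## I. Introduction

Aerial and underwater vehicles often navigate with sensors whose errors depend on the pose. A magnetic anomaly, for example, changes the indicated heading in one part of the workspace. A controller that removes the measured tracking error then follows the wrong trajectory, however large its gain.

Gaussian processes are widely used to compensate unknown dynamics because they provide error bounds. Event-triggered learning gives asymptotic tracking from noise-free data [2], and episodic learning gives arbitrary accuracy from noisy data [3]. Recent work treats computational delays [4] and cooperative payload transport [5]. These guarantees take the state used in feedback to be the true state.

Yago Nieto, Anahory Simoes, Giribet and Colombo [1] combined GP compensation with a kinematic controller in dual quaternions. Their Theorem 2 states that, after finitely many model updates, $\|\delta q\|^2+\frac12\|\delta p\|^2$ is ultimately bounded by a constant $M_n$ with high probability. Their sensor returns $Q\circ Q_\rho$ in place of the pose $Q$, but the analysis identifies the corrupted error with the tracking error. Moreover, $M_n\ge1$ even for an exact model, so the bound excludes no attitude.

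In this work, we strengthen that theorem in three ways.

1. Theorem 1 bounds the true pose error under an unknown invertible sensor map, with an exponential transient and arbitrarily many model updates. For an ideal sensor it gives the sharp ultimate bound for the controller of [1].
2. Under Hölder assumptions and with actively chosen data, the true error can be made arbitrarily small at any fixed gain (Corollary 1). Theorem 2 gives an explicit rate for gains above a threshold, using local polynomial models.
3. Theorem 3 shows that no static feedback computed from the same number of samples has a better order of error, apart from a logarithmic factor when $m=2$.

The closest work on unknown sensors is in perception-based control. Dean and Recht [6] learn the inverse sensor map of a known linear system, using an auxiliary unbiased sensor for supervision. Mhammedi et al. [7] need no state labels, but treat linear latent dynamics and a finite-horizon quadratic cost. The use of odometry to map a spatially varying sensor response is familiar from magnetic-field SLAM [8], and Bagla [9] uses vehicle motion to calibrate a sensor of unknown pose. Hall and Yatchew [10] showed that derivative data can improve nonparametric regression rates when the covariates are observed. We are not aware of earlier minimax bounds for tracking with an unknown disturbance, an unknown nonparametric sensor and no ground truth beyond one pose.

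Section II presents the model and the error dynamics. Section III develops the learning schemes and the tracking guarantees. Section IV proves the lower bounds, and Section V concludes.

## II. Nominal controller and sensor model

### A. Nomenclature

A unit dual quaternion $Q=\bar q+\varepsilon\frac12\tilde p\circ\bar q$, taken up to sign, is identified with the pose $x=(R,p)\in G:=\mathrm{SO}(3)\times\mathbb R^3$, where $R=\mathcal R(\bar q)$. As in [1], the angular velocity is expressed in the body frame and the linear velocity in the inertial frame. Thus a curve has *twist* $\xi=(\omega,v)\in\mathbb R^6$ if $\dot R=RS(\omega)$ and $\dot p=v$, where $S(\omega)$ is the cross-product matrix. We write
$$x\oplus\xi=(R\,\mathrm e^{S(\omega)},\,p+v).$$

Let $\operatorname{dist}(x,x')^2=\vartheta^2+\|p-p'\|^2$, where $\vartheta\in[0,\pi]$ is the angle of $R^TR'$. This is the Riemannian distance for which speed is the norm of the twist. Products of poses are taken in the direct product group $G$, where the distance is left and right invariant.

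The standard basis of $\mathbb R^6$ is $\mathsf e_1,\dots,\mathsf e_6$. Solutions are understood in the sense of Carathéodory.

### B. Disturbance and measurement model

Let $x_d(t)$ be a continuously differentiable reference. The sensor returns $Q\circ Q_\rho(Q)$, which we write as $y=\Phi(x)$. Under the command $u\in\mathbb R^6$, the true pose has twist $u+\rho(y,x_d)$. This covers disturbances that depend on the tracking error, as in [1], and disturbances that depend on the location.

Let $J(y)\in\mathbb R^{6\times6}$ be the Jacobian of $\Phi$ that maps the twist of $x$ to that of $y$. The measured pose has twist
$$J(y)u+f(y,x_d),\qquad f:=J\rho. \tag{1}$$

**Assumption 1.** The unknown map $\Phi$ is a $C^1$ diffeomorphism of $G$ with $\|J\|,\|J^{-1}\|\le\Lambda$, and the unknown $\rho$ is continuous. One pair $(x_0,y_0)$ with $y_0=\Phi(x_0)$ is known.

In particular, $\Phi$ and $\Psi:=\Phi^{-1}$ are $\Lambda$-Lipschitz. The distortion need not be small.

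**Remark 1.** The known pair, for instance the take-off pose, cannot be omitted. For every $g\in G$, the sensor $x\mapsto\Phi(g^{-1}x)$ has the same $J$ and $f$. It produces the same measured trajectories, while the true trajectories are displaced by $g$.

### C. Control law and error dynamics

Given a $C^1$ estimate $\hat\Phi$, define the corrected reference $y_r=\hat\Phi(x_d)$, with twist $(\omega_r,v_r)$. Let $\overline{\delta q}=(\delta q,\delta q_0)=\bar q_r^*\circ\bar q_y$ and $\delta p=p_y-p_r$ be the errors of $y$ relative to $y_r$. Put
$$\chi=(\operatorname{sgn}(\delta q_0)\,\delta q,\ \delta p),\qquad w_r=(\mathcal R(\overline{\delta q})^T\omega_r,\ v_r),$$
with either sign allowed at $\delta q_0=0$. Given estimates $\hat J$ and $\hat f$, we apply
$$u=\hat J^{-1}\big(w_r-K\chi-\hat f\big). \tag{2}$$
The gain $K=\operatorname{diag}(K_\omega,K_v)$ is symmetric and bounded, with $K\succeq\alpha I$ and $\alpha>0$. The functions $K,\hat J,\hat f$ are continuous in $(t,y)$, and may be replaced by others at update times that do not accumulate. For $\hat\Phi=\mathrm{id}$ and $\hat J=I$, (2) is the controller of [1].

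By (1), the measured twist is $w_r-K\chi+e$, where
$$e=(e_\omega,e_v):=(J-\hat J)u+f-\hat f. \tag{3}$$

**Lemma 1.** Let $r>0$ and $0\le4\eta\le\alpha r$. Suppose that on the tube $\operatorname{dist}(y,y_r(t))\le2r$, $t\ge0$, the matrix $\hat J$ is invertible and
$$\|e\|\le\eta+\tfrac\alpha2\|\chi\|. \tag{4}$$
Then every solution with $\operatorname{dist}(y(0),y_r(0))\le r$ stays in the tube and satisfies
$$\operatorname{dist}(x(t),x_d(t))\le\Lambda\Big(\frac{\pi r}2\,\mathrm e^{-\alpha t/16}+\frac{2\pi\eta}{\alpha}+\epsilon\Big), \tag{5}$$
where $\epsilon=\sup_t\operatorname{dist}(\hat\Phi(x_d),\Phi(x_d))$. If also $\|(J\hat J^{-1}-I)K\|<\alpha$ on the tube, such solutions exist and extend to all $t\ge0$.

*Proof:* The quaternion kinematics give $\frac{d}{dt}\delta q_0=-\frac12\delta q^T(\omega_y-\mathcal R(\overline{\delta q})^T\omega_r)$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, for almost every $t$,
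$$\begin{aligned}\tfrac{d}{dt}|\delta q_0|&=\tfrac12\big(\delta q^TK_\omega\delta q-\operatorname{sgn}(\delta q_0)\,\delta q^Te_\omega\big),\\ \tfrac{d}{dt}\delta p&=-K_v\delta p+e_v.\end{aligned} \tag{6}$$

We use the standard potential $1-|\delta q_0|$ (see [11]) and set
$$V=4(1-|\delta q_0|)+\|\delta p\|^2=8\sin^2(\vartheta/4)+\|\delta p\|^2,$$
where $\vartheta$ is the angle between $y$ and $y_r$. Then
$$V\le4\|\chi\|^2,\qquad \tfrac2\pi\operatorname{dist}(y,y_r)\le\sqrt V\le\operatorname{dist}(y,y_r). \tag{7}$$
In the tube, (4), (6) and Young's inequality give
$$\dot V=2\chi^T(e-K\chi)\le-\alpha\|\chi\|^2+2\eta\|\chi\|\le-\frac\alpha8V+\frac{2\eta^2}{\alpha}.$$
Therefore
$$V(t)\le \mathrm e^{-\alpha t/8}r^2+(1-\mathrm e^{-\alpha t/8})\,16\eta^2/\alpha^2\le r^2.$$
By (7), $\operatorname{dist}(y,y_r)\le\pi r/2<2r$, so the tube is never left. Now (5) follows from $\operatorname{dist}(x,x_d)\le\Lambda(\operatorname{dist}(y,y_r)+\epsilon)$.

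Local existence follows from Peano's theorem where $\delta q_0\ne0$. At $\delta q_0=0$, fix a local quaternion lift, and let $a_\pm$ be the values of $\frac d{dt}\delta q_0$ for the two choices of sign. Then
$$a_+-a_-=(\delta q,0)^TJ\hat J^{-1}K(\delta q,0)>0.$$
So $a_+>0$ or $a_-<0$, and the corresponding continuous vector field has a solution that immediately enters its own side. Solutions have bounded twist on bounded intervals and stay strictly inside the tube, so they extend to all times. $\square$

## III. Learning-based tracking of the true pose

### A. Learning with Gaussian processes

A *label* at the input $X_i=(y_i,a_i,u_i)$, where $a_i$ is the desired pose, is a noisy sample of the measured twist:
$$z_i=J(y_i)u_i+f(y_i,a_i)+\nu_i. \tag{8}$$
For an ideal sensor, $z_i-u_i$ is the training output of [1]. As in the proof of [1, Thm. 2], random noise enters only through the labels. Labels are treated as instantaneous, so several can be recorded at one pose.

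**Assumption 2.** There is a filtration $(\mathcal F_i)$ such that $X_i$ is $\mathcal F_{i-1}$-measurable, $\nu_i$ is $\mathcal F_i$-measurable, and $\mathbb E[\mathrm e^{\xi^T\nu_i}\mid\mathcal F_{i-1}]\le \mathrm e^{\sigma^2\|\xi\|^2/2}$ for all $\xi\in\mathbb R^6$.

We regress the $j$th component of $z_i-u_i$ with a zero-mean GP, noise parameter $\lambda>0$, and a control-affine kernel [12]
$$k_j(X,X')=k_j^f\big((y,a),(y',a')\big)+k_j^J(y,y')\,u^Tu',$$
where $k_j^f$ and $k_j^J$ are continuous and positive semidefinite. After $n$ labels, the stacked posterior mean has the form
$$\mu_n(X)=(\hat J_n(y)-I)u+\hat f_n(y,a).$$
Let $\sigma_{n,j}(X)$ be the posterior standard deviation and $\Gamma_{n,j}$ the Gram matrix.

**Assumption 3.** The $j$th component of $\mu^\star(X):=(J(y)-I)u+f(y,a)$ has norm at most $B$ in the reproducing kernel Hilbert space of $k_j$.

**Lemma 2** ([13, Thm. 3.11], with a union bound over the six components). Let Assumptions 2 and 3 hold and let $\gamma\in(0,1)$. With probability at least $\gamma$, for all $n$, $j$ and $X$,
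$$|\mu_j^\star(X)-\mu_{n,j}(X)|\le\bar e_{n,j}(X):=\beta_{n,j}\,\sigma_{n,j}(X),$$
where
$$\beta_{n,j}=B+\frac{\sigma}{\sqrt\lambda}\sqrt{\log\det(I+\Gamma_{n,j}/\lambda)+2\log\frac6{1-\gamma}}.$$

### B. Learning the sensor map

The labels contain the Jacobian of $\Phi$ but none of its values. We recover the values by integrating from the known pose.

For $\varsigma=k+\beta$ with $k$ an integer and $\beta\in(0,1]$, let $\|F\|_\varsigma$ be the supremum over $y$ of the $C^{k,\beta}$ norm of $\xi\mapsto F(y\oplus\xi)$ on the unit ball. The same definition is used on $G\times G$.

**Assumption 4.** For some $s\ge1$, we have $\|J-I\|_s\le L$ and $\|\rho\|_s\le L$. The *admissible references* are the $C^1$ curves of speed at most $W$ in a known compact set $\mathcal A$, which lies within distance $D$ of $x_0$. For some $m\in(0,6]$ and all $h\in(0,1]$, every $h$-separated subset of $\mathcal A$ has at most $C_{\mathcal A}h^{-m}$ points.

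A periodic trajectory has $m=1$, and a full workspace has $m=6$. Define
$$h_N=\Big(\frac{\log N}{N}\Big)^{\frac1{2s+m}},\qquad
\epsilon_N=\begin{cases}N^{-1/2},&m<2,\\ N^{-1/2}\log^{3/2}N,&m=2,\\ h_N^{s+1},&m>2.\end{cases} \tag{9}$$

Fix $\gamma\in(0,1)$ and an initial radius $r_0\ge\pi$, and put $\gamma'=(1-\gamma)/3$. Constants $C$ and the phrase "large $N$" depend only on $s,m,L,\Lambda,\sigma,W,D,C_{\mathcal A},r_0,\gamma$, which are known to the designer. Comparing exponents gives
$$h_N^{s+1}\le C\epsilon_N,\qquad \epsilon_N\le Ch_N^s\le Ch_N. \tag{10}$$
Set $r=\Lambda r_0+1$, and let $\mathcal B$ be the closed ball of radius $\Lambda(D+3)+2r+1$ about $y_0$.

The next three lemmas use Assumptions 1, 2 and 4. The first shows that the vehicle can reach the poses at which labels are needed.

**Lemma 3.** A flight from $x_0$ that records at most $C$ labels gives the following with probability at least $1-\gamma'$:

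- a $C$-Lipschitz matrix function $J_0$ with $\|J_0-J\|\le c_0:=1/(24\Lambda)$ on $\mathcal B$;
- a rule that steers the measured pose between any two points of $\mathcal B$ in finite time, with $\|u\|\le C$.

*Proof:* Choose a constant $b\le1/6$ such that $J$ varies by at most $c_0/2$ over distance $6b$. Take a maximal $b$-separated set $\{y^i\}\subset\mathcal B$ containing $y_0$. On reaching $y^i$, average half-differences of labels with commands $\pm\mathsf e_j$. A constant number of labels gives a matrix $J^i$ within $c_0/2$ of $J(y^i)$, with total failure probability at most $\gamma'$.

Within distance $6b$ of $y^i$ we then have $\|J-J^i\|\le c_0$ and $\|J(J^i)^{-1}-I\|\le1/12$. Let $\bar f\le C$ bound $\|f\|$, and let $\xi$ be the unit twist pointing along the shortest geodesic to a target. The command $u=2(1+\bar f)(J^i)^{-1}\xi$ reduces the distance to the target at rate at least one. It therefore moves the vehicle from $y^i$ to any point within $3b$, and back.

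The balls of radius $b$ about the $y^i$ cover the connected set $\mathcal B$. Hence such moves reach every $y^i$ in turn, and then every point of $\mathcal B$. Finally, let $J_0(y)$ be the average of the $J^i$ with weights proportional to $(2b-\operatorname{dist}(y,y^i))_+$. $\square$

Now consider a deterministic path of true poses $a_{k+1}=a_k\oplus\tau_k\xi_k$, $0\le k<n$, with $\|\xi_k\|=1$ and $\tau_k\ge0$. Start at a measured pose $\hat y_0$ determined by past data. At $\hat y_k$, record labels $z_k^\pm$ with commands $\pm\xi_k$ and the same desired pose, and set
$$\zeta_k=\tfrac12(z_k^+-z_k^-),\qquad \hat y_{k+1}=\hat y_k\oplus\tau_k\zeta_k. \tag{11}$$
The disturbance cancels in $\zeta_k$.

**Lemma 4.** Let $\Sigma=\sum_k\tau_k^2$ and $\ell\ge1$. With probability at least $1-22\mathrm e^{-\ell}$,
$$\max_{k\le n}\operatorname{dist}(\Psi(\hat y_k),a_k)\le\operatorname{dist}(\Psi(\hat y_0),a_0)+C\big(\sqrt{\Sigma\ell}+\Sigma\ell\big).$$

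*Proof:* The path with the same increments that starts at $\Psi(\hat y_0)$ stays at constant distance from $(a_k)$, by right invariance. Conditioning on the past, we may thus assume $a_0=\Psi(\hat y_0)$.

Write $\zeta_k=J(\hat y_k)\xi_k+\nu_k'$. By Assumption 2, $\nu_k'$ is conditionally sub-Gaussian with parameter $\sigma$. During step $k$, for $0\le t\le\tau_k$, put
$$x(t)=\Psi(\hat y_k\oplus t\zeta_k),\qquad a(t)=a_k\oplus t\xi_k,\qquad g=xa^{-1}.$$
The twist of $g$ is the difference of the twists of $x$ and $a$, multiplied by the orthogonal matrix $O(t)=\operatorname{diag}(R_{a(t)},I)$. Since $J^{-1}$ is $C$-Lipschitz, this twist equals
$$O(t)\big(J(\hat y_k\oplus t\zeta_k)^{-1}\zeta_k-\xi_k\big)=O(t)J(\hat y_k)^{-1}\nu_k'+b_k(t),$$
with $\|b_k(t)\|\le C\tau_k\|\zeta_k\|^2$.

Lift $g$ continuously to a pair $(\bar q,p)\in\mathbb R^7$ starting at the identity. The derivative of this pair is $E(g)$ applied to the twist, where $E(g)(\omega,v)=(\frac12\bar q\circ\tilde\omega,v)$. The map $E$ is Lipschitz, $\|E\|\le1$, and the speed of $g$ is at most $1+\Lambda\|\zeta_k\|$. Freezing $E$ at the start of the step gives
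$$g_{k+1}-g_k=M_k\nu_k'+r_k,\qquad M_k=E(g_k)\int_0^{\tau_k}O(t)\,dt\;J(\hat y_k)^{-1},$$
with $\|r_k\|\le C\tau_k^2(1+\|\nu_k'\|^2)$.

The matrix $M_k$ is determined before step $k$, and $\|M_k\|\le\Lambda\tau_k$. By the maximal inequality for exponential supermartingales, all seven coordinates of all partial sums of $M_k\nu_k'$ have modulus at most $\Lambda\sigma\sqrt{2\Sigma\ell}$, except with probability $14\mathrm e^{-\ell}$.

Integrating the sub-Gaussian bound against a Gaussian vector in $\mathbb R^6$ gives $\mathbb E\exp(\|\nu_k'\|^2/(4\sigma^2))\le8$. Jensen's inequality with weights $\tau_k^2/\Sigma$, followed by Markov's inequality, yields $\sum_k\tau_k^2\|\nu_k'\|^2\le4\sigma^2\Sigma\ell$, except with probability $8\mathrm e^{-\ell}$. The claim follows because $\operatorname{dist}(\Psi(\hat y_k),a_k)\le\pi\|g_k-g_0\|$. $\square$

We run (11) along a tree, so that nearby targets share most of their labels. The tree is that of Dudley's chaining argument [14].

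Choose $h=2^{-H}$ with $H$ an integer and $h\le h_N<2h$. Let $\mathcal A_j$ be a maximal $2^{-j}$-separated subset of $\mathcal A$. Fix a finite set $Z$ in the unit ball of $\mathbb R^6$ that is unisolvent for polynomials of degree at most $\lceil s\rceil$. The *nodes* are the poses $a\oplus hz$ with $a\in\mathcal A_H$ and $z\in Z$. There are at most $Ch^{-m}$ of them.

Appendix A constructs a smooth approximation operator $\mathcal I$ with the following property. If $F$ has Hölder norm at most $C$ of order $\varsigma\in\{s,s+1\}$ near $\mathcal A$, and its values at the nodes are approximated by $\hat F$ to accuracy $\tau$, then on $\mathcal A$
$$\|\mathcal I\hat F-F\|\le C(h^\varsigma+\tau),\qquad \|D\,\mathcal I\hat F\|\le C(1+\tau/h)\ \text{ if }\varsigma=s+1. \tag{12}$$

**Lemma 5.** For large $N$, at most $CN$ labels give the following with probability at least $1-\gamma'$:

- all labels are requested at poses in $\mathcal B$;
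- each node $a$ has an estimate $\hat y_a\in\mathcal B$ within $C\epsilon_N$ of $\Phi(a)$;
- a map $\hat\Phi$, smooth near $\mathcal A$, satisfies $\operatorname{dist}(\hat\Phi,\Phi)\le C\epsilon_N$ and $\|D\hat\Phi\|\le C$ on $\mathcal A$.

*Proof:* Build a tree of geodesic edges rooted at $x_0$. Level $0$ joins $x_0$ to each point of $\mathcal A_0$. For $1\le j\le H$, level $j$ joins each point of $\mathcal A_j$ to a nearest point of $\mathcal A_{j-1}$. Level $H+1$ joins each $a\in\mathcal A_H$ to its nodes. Level $j$ has at most $C2^{jm}$ edges, each of length at most $C2^{-j}$.

Assign $y_0$ to the root. Along each edge of level $j$, apply (11) with $n_j$ equal steps, starting from the estimate at the parent. Let $\ell_j=C_1(j+1)$, where $C_1$ is large enough that the union bounds below have total probability at most $\gamma'$.

For $m\ne2$, take
$$n_j=\Big\lceil\frac{\ell_j4^{-j}}{b_j^2\epsilon_N^2}\Big\rceil,\qquad
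b_j=\begin{cases}2^{-j(2-m)/3},&m<2,\\ 2^{-(H+1-j)(m-2)/3},&m>2.\end{cases}$$
An edge of level $j$ has $\Sigma\ell_j\le C(b_j\epsilon_N)^2$. By Lemma 4 and a union bound, every such edge adds at most $Cb_j\epsilon_N$ to the error. Since $\sum_jb_j\le C$, the error is at most $C\epsilon_N$ throughout the tree. The number of labels is at most
$$Ch^{-m}+C\epsilon_N^{-2}\sum_{j\le H+1}(j+1)2^{j(m-2)}b_j^{-2}.$$
The sum is bounded for $m<2$, and is at most $CHh^{2-m}$ for $m>2$. By (9), the total is at most $CN$ in both cases.

For $m=2$, take $n_j=\lceil\ell_{H+1}(H+2)4^{-j}\epsilon_N^{-2}\rceil$. Every path from the root has $\Sigma\ell_{H+1}\le C\epsilon_N^2$. Its labels form a deterministic subsequence of all labels, so Lemma 4 applies to the whole path. A union bound over the at most $C4^H$ vertices again gives error $C\epsilon_N$. The cost is $Ch^{-2}+CH^3\epsilon_N^{-2}\le CN$.

The tree lies within $D+1$ of $x_0$, and $\Phi$ is $\Lambda$-Lipschitz. This proves the first two claims.

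For the third, embed $G$ in $\mathbb R^{12}$, with positions measured from that of $y_0$. The first derivatives of $\Phi$ are smooth functions of the chart point, $\Phi$ and $J\circ\Phi$. By induction on the order, $\Phi$ has Hölder norm at most $C$ of order $s+1$ near $\mathcal A$. Apply $\mathcal I$ to the values $\hat y_a$, and compose with the nearest-point projection onto $G$. This projection is smooth with bounded derivative on a uniform neighborhood of $G$. The bounds follow from (10) and (12). $\square$

### C. Control design

Our first theorem is a data-dependent guarantee for the GP controller.

**Theorem 1.** Let Assumptions 1–3 hold. Use (2) with the GP estimates $\hat J_{n(t)},\hat f_{n(t)}$, updated at any times that do not accumulate. With probability at least $\gamma$, both of the following statements hold.

(a) Let $r>0$ and $0\le4\eta\le\alpha r$. Suppose that on the tube $\operatorname{dist}(y,y_r(t))\le2r$ the matrix $\hat J_{n(t)}$ is invertible and the command (2) satisfies
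$$\|\bar e_{n(t)}(y,x_d,u)\|\le\eta+\tfrac\alpha2\|\chi\|.$$
Then every solution starting within $r$ of $y_r(0)$ stays in the tube, and its true pose satisfies (5).

(b) Let $\Phi=\hat\Phi=\mathrm{id}$, $k_j^J=0$, $K_\omega\succeq\alpha_\omega I$ and $K_v\succeq\alpha_vI$, with $\alpha_\omega,\alpha_v>0$. Suppose that along a solution on $[0,\infty)$ the rotational and translational parts of $\bar e_{n(t)}$ eventually have norms at most $\eta_\omega$ and $\eta_v$. Then, whatever the initial pose,
$$\limsup_{t\to\infty}\|\delta q\|\le\frac{\eta_\omega}{\alpha_\omega},\qquad \limsup_{t\to\infty}\|\delta p\|\le\frac{\eta_v}{\alpha_v}. \tag{13}$$

*Proof:* The residual (3) equals $\mu^\star-\mu_{n(t)}$ at $(y,x_d,u)$. On the event of Lemma 2, it is bounded componentwise by $\bar e_{n(t)}$, for all updates simultaneously. Part (a) is then Lemma 1.

For (b), equation (6) gives, for almost all large $t$,
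$$\tfrac d{dt}|\delta q_0|\ge\tfrac12\|\delta q\|(\alpha_\omega\|\delta q\|-\eta_\omega),\qquad
\tfrac d{dt}\|\delta p\|^2\le-2\|\delta p\|(\alpha_v\|\delta p\|-\eta_v).$$
Fix $b>\eta_\omega/\alpha_\omega$. While $\|\delta q\|\ge b$, the quantity $|\delta q_0|=\sqrt{1-\|\delta q\|^2}$ increases at a rate bounded away from zero. The solution therefore enters $\{\|\delta q\|\le b\}$ in finite time and stays there. The same argument applies to $\delta p$. $\square$

**Remark 2.** Part (b) concerns the setting and controller of [1]. With the constants in the proof of [1, Thm. 2], $M_n$ is the maximum of $\|\delta q\|^2+\frac12\|\delta p\|^2$ subject to
$$|\delta q_0|\|\delta q\|^2+\|\delta p\|^2\le\varepsilon_0:=\frac{2\eta_\omega+\eta_v^2/\alpha_v}{\min\{\alpha_\omega,\alpha_v\}}.$$
Taking $\delta q_0=0$ shows that $M_n=1+\varepsilon_0/2$. For the same model-error bounds, (13) gives
$$\min\{1,\eta_\omega^2/\alpha_\omega^2\}+\eta_v^2/(2\alpha_v^2),$$
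which is strictly smaller and vanishes with the model error. For $\eta_\omega<\alpha_\omega$, no smaller radii follow from the residual bounds alone: scalar gains and constant residuals give an equilibrium with equality in (13).

A *static feedback* is a Borel map $u=\kappa(y,x_d,\xi_d)$, where $\xi_d$ is the twist of $x_d$. The law (2) has this form once learning has stopped and $K$ is constant. We say that $\kappa$ has *gain at most* $\alpha$ if, for each $a\in\mathcal A$, the map $\kappa(\cdot,a,0)$ is $\alpha$-Lipschitz on the unit ball about $\Phi(a)$.

The *true ultimate error* is
$$\mathcal E(\kappa)=\sup\ \limsup_{t\to\infty}\operatorname{dist}(x(t),x_d(t)).$$
The supremum runs over admissible references and maximal solutions with $\operatorname{dist}(x(0),x_d(0))\le r_0$. We set $\mathcal E=\infty$ if one of these initial conditions has no solution, or has a maximal solution that is not defined for all time.

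**Corollary 1.** Let Assumptions 1–4 hold, and fix any $\alpha>0$ and $\tau>0$. There are a finite experiment and a value of $\lambda$ for which the GP controller with $K=\alpha I$ has $\mathcal E\le\tau$ with probability at least $\gamma$.

*Proof:* Apply Lemmas 3 and 5, and use Lemma 2 at confidence $1-\gamma'$. Let $\mathcal X=\mathcal B\times\mathcal A\times\{\|u\|\le1\}$ and $\tau_1>0$. By compactness, there is a finite subset of $\mathcal X$ such that each $X\in\mathcal X$ has a representative $X'$ with $\|k_j(X,\cdot)-k_j(X',\cdot)\|_{k_j}\le\tau_1$ for all $j$. Train the GPs on $l$ labels at each representative, with $\lambda=\sqrt l$. Then
$$\sigma_{n,j}^2(X)=\min_c\Big\{\Big\|k_j(X,\cdot)-\sum_ic_ik_j(X_i,\cdot)\Big\|_{k_j}^2+\lambda\|c\|^2\Big\}\le\tau_1^2+l^{-1/2}.$$
The Gram matrices have rank bounded independently of $l$. Their log-determinant terms are thus $O(\log l)$, and $\beta_{n,j}\to B$.

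Hence $\|\mu^\star-\mu_n\|$ can be made uniformly small on $\mathcal X$, and so can $\|\hat f-f\|$ and $\|\hat J-J\|$. The tube of radius $2r$ lies in $\mathcal B$, and the commands on it are bounded independently of the accuracy. Lemma 1 therefore applies with $\eta$ and $\epsilon$ arbitrarily small. $\square$

For the optimal rate we use local polynomial models, and Assumption 3 is not needed.

**Theorem 2.** Let Assumptions 1, 2 and 4 hold. There are constants $C$ and $\alpha_0$ such that, for large $N$, one flight from $x_0$ with at most $N$ labels and commands bounded by $C$ yields estimates $\hat\Phi,\hat J,\hat f$ with the following property, with probability at least $\gamma$.

For every $\alpha\ge\alpha_0$, the law (2) with $K=\alpha I$ has gain at most $C\alpha$. For every admissible reference and every initial pose within $r_0$ of $x_d(0)$, solutions exist for all time and satisfy
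$$\operatorname{dist}(x(t),x_d(t))\le C\mathrm e^{-\alpha t/16}+C\Big(\epsilon_N+\frac{h_N^s}{\alpha}\Big),\qquad t\ge0. \tag{14}$$

*Proof:* It suffices to use $CN$ labels, since replacing $N$ by $\lfloor N/C\rfloor$ changes (9) by constant factors.

*Data collection.* Apply Lemma 3, and use its steering rule to collect the labels of Lemma 5. If a requested pose cannot be reached, the flight is aborted; for the analysis only, the sequence is then continued with noiseless labels. No abort occurs on the events of the two lemmas.

Next, for each node $a$, record labels at $\hat y_a$ with desired pose $a$ and commands $0,\mathsf e_1,\dots,\mathsf e_6$. Repeat each $\lceil Ch^{-2s}\log N\rceil$ times. This uses at most $Ch^{-2s-m}\log N\le CN$ labels. By the sub-Gaussian tail bound, the averages determine $J(\hat y_a)$ and $f(\hat y_a,a)$ to accuracy $h^s$ at all nodes, except with probability $\gamma'$. We work on the intersection of the three good events, which has probability at least $\gamma$.

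*The model.* The functions $a\mapsto J(\Phi(a))$ and $a\mapsto f(\Phi(a),a)$ have Hölder norm at most $C$ of order $s$ near $\mathcal A$. By Lemma 5 and (10), their values at the nodes are known to accuracy $Ch^s$. Applying $\mathcal I$ gives approximations $J_1$ and $f_1$ with error $Ch^s$ on $\mathcal A$. Define
$$\hat J(y,a)=J_0(y)+J_1(a)-J_0(\hat\Phi(a)),\qquad \hat f(y,a)=f_1(a). \tag{15}$$

Let $a=x_d(t)$. The tube $\operatorname{dist}(y,y_r)\le2r$ lies in $\mathcal B$, and there
$$\hat J-J(y)=(J_0-J)(y)-(J_0-J)(y_r)+J_1(a)-J(y_r).$$
Consequently,
$$\begin{aligned}\|\hat J-J\|&\le\min\{2c_0,\,C\operatorname{dist}(y,y_r)\}+Ch^s,\\ \|\hat f-f\|&\le C\operatorname{dist}(y,y_r)+Ch^s.\end{aligned} \tag{16}$$
For large $N$ this gives $\|\hat J-J\|\le1/(8\Lambda)$. Hence $\|\hat J^{-1}\|\le2\Lambda$ and $\|J\hat J^{-1}-I\|\le1/4$.

*The closed loop.* Substituting (2) into (3),
$$e=(J-\hat J)\hat J^{-1}(w_r-\hat f)+(f-\hat f)-\alpha(J\hat J^{-1}-I)\chi.$$
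Both $w_r$ and $\hat f$ are bounded by $C$, and (7) gives $\operatorname{dist}(y,y_r)\le\pi\|\chi\|$. By (16), there is a constant $C_2$ with
$$\|e\|\le C_2h^s+(C_2+\alpha/4)\|\chi\|.$$
Take $\alpha_0=\max\{1,4C_2\}$. Then (4) holds with $\eta=C_2h^s$, and $4\eta\le\alpha r$. Also $\operatorname{dist}(y(0),y_r(0))\le\Lambda r_0+C\epsilon_N\le r$. Lemma 1 gives existence and (14).

Finally, the unit ball about $\Phi(a)$ lies within distance $2<\pi$ of $\hat\Phi(a)$. On this ball, $\chi$ and $\hat J^{-1}$ are bounded and $C$-Lipschitz. The gain is therefore at most $C\alpha$. $\square$

### D. Learning-based tracking algorithm

The scheme of Theorem 2 has four stages.

1. Starting from the known pose, learn $J_0$ and the steering rule (Lemma 3).
2. Integrate (11) along the tree and construct $\hat\Phi$ (Lemma 5).
3. Average labels at the calibrated nodes and form (15).
4. Track the corrected reference $\hat\Phi(x_d)$ with (2).

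One experiment serves all admissible references and all gains $\alpha\ge\alpha_0$. For a periodic reference, the calibration error is $O(N^{-1/2})$ even if $J$ is only Lipschitz on the six-dimensional pose space.

## IV. Optimality results

A *learning scheme* chooses $N$ label inputs adaptively, possibly at random, with $\|u_i\|\le U$ for a fixed $U\ge1$. It then returns a static feedback that depends on the plant only through these labels. The scheme of Theorem 2 is of this type. All events below are assumed measurable.

**Theorem 3.** Let $\Lambda>1$, $L>0$ and $y_0=x_0$, and let the label noises be independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Suppose that, for all $h\in(0,1]$, the set $\mathcal A$ of Assumption 4 has an $h$-separated subset with at least $c_{\mathcal A}h^{-m}$ points. There is $c>0$ such that the following hold for large $N$ and every learning scheme. Here $c$ and the threshold on $N$ may also depend on $U$ and $c_{\mathcal A}$.

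(a) For some plant satisfying Assumptions 1 and 4, with $\rho=0$,
$$\mathbb P\big\{\mathcal E(\kappa)\ge c\max\{N^{-1/2},h_N^{s+1}\}\big\}\ge\tfrac13.$$

(b) For each $\alpha\ge1$ and some such plant with $\Phi=\mathrm{id}$ (and $\rho$ not necessarily zero),
$$\mathbb P\big\{\kappa\text{ has gain at most }\alpha\text{ and }\mathcal E(\kappa)<c\,h_N^s/\alpha\big\}\le\tfrac23.$$

*Proof:* We reduce tracking to testing with disjoint bumps, a standard construction [15].

For small $h\le1/6$, choose $6h$-separated points $a_1,\dots,a_M\in\mathcal A$ at distance at least $3h$ from $x_0$. One can take $M\ge c_{\mathcal A}(6h)^{-m}-1$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\theta\in\{\pm1\}^M$ and $0<b\le h/2$, put
$$g_\theta(y)=b\sum_i\theta_i\,\phi\big(\operatorname{dist}(y,a_i)/h\big).$$
The summands are smooth with disjoint supports, and $\|g_\theta\|_\varsigma\le Cbh^{-\varsigma}$ for $\varsigma\in\{s,s+1\}$.

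*(a) The plants.* Let $\rho=0$ and $\Psi_\theta(y)=y\oplus g_\theta(y)\mathsf e_6$. For small $b/h$, this map is a diffeomorphism, because it changes only the altitude, by a bounded amount and with positive derivative. It fixes $x_0$, and
$$J_\theta=I-\frac{\mathsf e_6\nabla g_\theta^T}{1+\mathsf e_6^T\nabla g_\theta},$$
where the gradient is taken with respect to twists.

We use two choices of parameters:

- $h=h_N$ and $b=ch^{s+1}$, with $M$ as above;
- $M=1$, $h$ a small fixed constant, and $b=cN^{-1/2}$.

For small $c$, both give plants satisfying Assumptions 1 and 4. A label depends on at most one $\theta_i$, determined by its input. Changing that sign changes its law by Kullback–Leibler divergence at most $\Delta=CU^2b^2/(\sigma^2h^2)$.

For the first choice, $Nh^{2s}=h^{-m}\log N$ and $\log M$ is of order $\log N$. So small $c$ gives $N\Delta\le\frac18M\log M$. For the second, small $c$ gives $N\Delta\le\frac18$. By Lemma 6 in Appendix B, no rule recovers a uniformly random $\theta$ with probability above $2/3$.

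*(a) The reduction.* We claim that a given $\kappa$ has $\mathcal E(\kappa)<b$ for at most one $\theta$. Suppose this holds for $\theta$, and take the constant reference $a_i$. Along a solution, eventually $\operatorname{dist}(x,a_i)<b$, and hence $\operatorname{dist}(y,a_i)<2b\le h$. On that ball every plant in the family has $J=I$. The tail of $y$ is therefore also a measured closed-loop trajectory of any other plant $\theta'$.

If $\theta_i'=-\theta_i$, the true pose of that plant is $x\oplus(-2\theta_ib\,\mathsf e_6)$. Its distance from $a_i$ stays between $b$ and $3b\le r_0$. Thus $\mathcal E(\kappa)\ge b$ for $\theta'$, which proves the claim.

A successful feedback therefore identifies $\theta$. Hence, for some $\theta$, the event $\mathcal E(\kappa)<b$ has probability at most $2/3$. Taking the choice with larger $b$ proves (a).

*(b)* Take $\Phi=\mathrm{id}$, $\rho=g_\theta(y)\mathsf e_6$, $h=h_N$ and $b=ch^s$. For small $c$ these plants are admissible, and Lemma 6 applies with $\Delta=2b^2/\sigma^2$.

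Suppose $\kappa$ has gain at most $\alpha$ and $\mathcal E(\kappa)<b/\alpha$. For the constant reference $a_i$, a solution eventually stays within $b'/\alpha\le h$ of $a_i$, for some $b'<b$. Its vertical velocity is then within $b'$ of the constant $\mathsf e_6^T\kappa(a_i,a_i,0)+\theta_ib$. The altitude is bounded, so this constant has modulus at most $b'$. It follows that
$$\theta_i=-\operatorname{sgn}\big(\mathsf e_6^T\kappa(a_i,a_i,0)\big)\quad\text{for every }i.$$
A successful feedback again identifies $\theta$, and (b) follows. $\square$

**Remark 3.** In the setting of Theorem 3, for $m\ne2$, confidence $\gamma>2/3$ and gain limits $\alpha$ above a constant, the minimax true ultimate error has order
$$N^{-1/2}+\Big(\frac{\log N}N\Big)^{\frac{s+1}{2s+m}}+\frac1\alpha\Big(\frac{\log N}N\Big)^{\frac{s}{2s+m}}.$$
The last term is the classical uniform regression rate [16] divided by the gain. The first two are caused by the sensor, and no gain removes them. For $m=2$, our upper and lower bounds on the sensor contribution differ by a factor $\log N$.

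## V. Conclusions and Future Work

We extended the tracking guarantee of [1] to the true pose under an unknown invertible sensor distortion, and made it sharp for an ideal sensor. Under the Hölder assumptions, one known pose and actively chosen velocity labels suffice for the true error to vanish as the data grow.

The logarithmic gap at $m=2$ remains open, as does the optimal rate for small gains. The lower bounds concern static feedback computed from labels, and do not cover controllers that keep learning from the trajectory. Random noise in the pose reading is also not treated. It would call for hysteresis at the half-turn discontinuity [11].

## Appendix

### A. The approximation operator

For $a\in\mathcal A_H$, let $P_a$ be the polynomial of degree at most $\lceil s\rceil$ with $P_a(hz)=\hat F(a\oplus hz)$ for all $z\in Z$. Regard it as a function on $G$ through the chart $\xi\mapsto a\oplus\xi$.

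The balls of radius $h$ about $\mathcal A_H$ cover $\mathcal A$, and those of radius $2h$ have bounded overlap. There is thus a smooth partition of unity $\{\psi_a\}$ near $\mathcal A$, supported in the larger balls, with $\|D\psi_a\|\le C/h$. Set $\mathcal I\hat F=\sum_a\psi_aP_a$.

Let $T_a$ be the Taylor polynomial of $F$ at $a$ of degree $\lceil\varsigma\rceil-1$. On $\|\xi\|\le2h$ we have $\|F-T_a\|\le Ch^\varsigma$, and also $\|D(F-T_a)\|\le Ch^s$ if $\varsigma=s+1$.

The polynomial $P_a-T_a$ is bounded by $C(h^\varsigma+\tau)$ on $hZ$. By unisolvence and scaling, it obeys a bound of the same order on the whole ball, and its derivative obeys that bound divided by $h$. Both estimates in (12) now follow from $\mathcal I\hat F-F=\sum_a\psi_a(P_a-F)$.

### B. Recovering signs from adaptive labels

The following is a Gaussian version of a phenomenon known for noisy queries [17].

**Lemma 6.** Let $\theta$ be uniform on $\{\pm1\}^M$. Suppose each of $N$ adaptively chosen Gaussian labels depends on at most one coordinate of $\theta$, determined by its input. Suppose that changing this coordinate gives divergence at most $\Delta$. Then no rule recovers $\theta$ with probability above $2/3$ in either of these cases:

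- $M=1$ and $N\Delta\le1/8$;
- $M$ exceeds an absolute constant and $N\Delta\le\frac18M\log M$.

*Proof:* For $M=1$, the chain rule and Pinsker's inequality bound the total variation distance by $1/4$. The success probability is then at most $5/8$.

In general, the likelihood is $\prod_iL_i(\theta_i)$ times a factor independent of $\theta$. Put $l_i=\log(L_i(\theta_i)/L_i(-\theta_i))$. The chain rule gives $\sum_i\mathbb El_i\le N\Delta$. Since $\mathbb E\,\mathrm e^{-l_i}=1$, the negative part of $l_i$ has mean at most one. Hence $\bar l=M^{-1}\sum_i|l_i|$ satisfies $\mathbb E\bar l\le N\Delta/M+2$.

By Jensen's inequality, the largest posterior probability of a sign vector is
$$\prod_i\big(1+\mathrm e^{-|l_i|}\big)^{-1}\le\Big(1+\sum_i\mathrm e^{-|l_i|}\Big)^{-1}\le\big(1+M\mathrm e^{-\bar l}\big)^{-1}.$$
Split according to whether $\bar l\le\frac12\log M$, and apply Markov's inequality. The success probability is at most $M^{-1/2}+\frac14+4/\log M$, which is below $2/3$ for large $M$. $\square$
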